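# Non-Crossing Rule and Cubic Level Repulsion in the Odd Sectors of Inhomogeneous Boundary Driven XXZ Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cubic repulsion of complex eigenvalues is the basic signature of non-integrability in dissipative quantum systems. Its derivation assumes that the Liouville operator degenerates like a generic matrix. We prove this for the boundary driven XXZ chain of any length $N\ge3$ with site-dependent fields and hoppings, in every symmetry sector of odd charge. Outside a set of codimension two in the space of complex couplings, every multiple eigenvalue is a second order exceptional point. If one complex coupling is random and the others are generic, the integrated spacing distribution is therefore $cs^4+o(s^4)$ as $s\to0$ at fixed $N$, whereas the level crossings of the integrable XX chain give the power $s^2$. Correlated dephasing realises this random coupling within a Lindblad equation. Moreover, in these sectors every conserved superoperator that is polynomial in the couplings is a polynomial in the Liouville operator. The Ginibre law at large $N$ remains open.

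## Introduction

Spectral statistics distinguish integrable from chaotic Hamiltonians [1,2], and Grobe, Haake and Sommers (GHS) carried this distinction over to dissipative systems [3]. Let $I(s)$ be the mean fraction of complex eigenvalues with a neighbour within distance $s$. The two-dimensional Poisson process and the Ginibre ensemble give

$$I_{\rm P}(s)\propto s^2,\qquad I_{\rm GinUE}(s)\propto s^4\qquad(s\to0),\tag{1}$$

that is, a linear and a cubic spacing density. Akemann, Kieburg, Mielke and Prosen [4] observed both statistics numerically in boundary driven spin-chains. In particular, they found that two boundary baths can make the integrable Heisenberg chain look fully chaotic. See [5,6] for later developments.

The cubic law was explained by Grobe and Haake [7] through a two-level argument of von Neumann–Wigner type [8]. This argument presupposes that any two colliding levels are coupled in both directions. For a many-body system that is a serious assumption. A spin-chain has exponentially many levels but only $O(N)$ couplings, and most pairs of levels are connected only at high order of perturbation theory, where the contributions may cancel. Integrable models do violate the non-crossing rule [9,10].

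The link between integrability, true crossings and exceptional points has been studied for commuting matrix families [10,11], in a small pairing model [12], and numerically in closed chains [13]. Ginibre statistics is proven for matrices with many independent entries, e.g. [14,15]. For local spin Hamiltonians one can prove generic simplicity of the spectrum [16] and the absence of local charges [17], but neither controls level repulsion. We know of no proof of the Grobe–Haake assumption for a local interacting Liouville operator of arbitrary size.

We obtain three results for the inhomogeneous chain in its odd sectors. First, the interaction removes every hypersurface of true crossings from the space of complex couplings. Second, this gives the two exponents in (1) at fixed $N$ when one complex coupling is random, together with exact counts of the exceptional points. Third, the family has no non-trivial conserved superoperator, local or not, that is polynomial in the couplings. All proofs are in the supplement.

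## The Spin-Chain and its Sectors

Put $\sigma^\pm=(\sigma^x\pm i\sigma^y)/2$ and $n_l=(1-\sigma_l^z)/2$. We consider

$$H=\sum_{l=1}^{N-1}\big[J_l(\sigma_l^+\sigma_{l+1}^-+\sigma_l^-\sigma_{l+1}^+)+g\,\sigma_l^z\sigma_{l+1}^z\big]+\sum_{l=1}^Nh_ln_l,$$

$$L(\theta)\rho=-i[H,\rho]+\sum_\pm\big(\gamma_L^\pm\mathcal D[\sigma_1^\pm]+\gamma_R^\pm\mathcal D[\sigma_N^\pm]\big)\rho,\tag{2}$$

where $\mathcal D[V]\rho=2V\rho V^\dagger-\{V^\dagger V,\rho\}$. This operator is linear in the $2N+4$ couplings $\theta=(h,J,\gamma,g)$, which we allow to be complex. At $g=0$ it is solvable by free fermions [18].

The weak $U(1)$ symmetry [19] splits $L$ into sectors. Sector $M$ is spanned by the operators $|s\rangle\langle s'|$ for which the number of down spins in $s$ and the number of up spins in $s'$ add up to $M$. It has charge $N-M$ and dimension $\kappa=\binom{2N}{M}$. Hermitian conjugation exchanges $M$ and $2N-M$. **Throughout, $L$ is restricted to one sector with**

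$$N\ge3,\qquad 1\le M\le N-1,\qquad N-M\ \text{odd}.\tag{3}$$

This includes the sector $N=10$, $M=7$ analysed in [4].

We also allow an arbitrary fixed $\kappa\times\kappa$ matrix $L_0$ to be added. It may contain, for example, the dephasing and next-to-nearest neighbour terms of [4]. "Generic" means outside a proper algebraic subset, so generic statements hold for Lebesgue almost all real couplings.

## The Non-Crossing Rule

We call a multiple eigenvalue at $\theta_0$ a *simple exceptional point* if near it the characteristic polynomial is a non-vanishing holomorphic function times

$$(\lambda-a(\theta))^2-d(\theta),\qquad d(\theta_0)=0,\quad\nabla d(\theta_0)\ne0.\tag{4}$$

The eigenvalue then has a $2\times2$ Jordan block. Indeed, a two-dimensional eigenspace would make the adjugate matrix, and hence the gradient of the determinant, vanish.

**Theorem 1.** *Assume (3) and fix $L_0$. There is an algebraic set $\Sigma\subset\mathbb C^{2N+4}$ of codimension at least two such that, for $\theta\notin\Sigma$, every multiple eigenvalue of $L_0+L(\theta)$ is a simple exceptional point.*

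The statement is global and does not require small $g$. The idea is as follows. By homogeneity, a hypersurface of true crossings would have to meet the integrable hyperplane $g=0$. There the crossings are resonances between $m$ incoming and $m$ outgoing fermion modes. An inverse spectral argument shows that, up to signs of the $J_l$, all resonances with the same $m$ form one irreducible variety. It is then enough to open one crossing for each $m$, and we choose one whose tunnelling amplitude can be summed exactly.

## Comparing with the Predictions for Small Spacings

Consider a line $\theta+zv$, where $z\in\mathbb C$ is random with a continuous, compactly supported density $\varrho$. The couplings $\theta$ and the direction $v\neq0$ are fixed.

**Theorem 2.** *Assume (3).*

*(a) Fix $L_0$ and $v$. For generic $\theta$, the pencil $L_0+L(\theta+zv)$ has finitely many degeneracies. At each of them exactly two eigenvalues meet, with $(\lambda-\lambda')^2=a_j(z-z_j)+O((z-z_j)^2)$ and $a_j\ne0$. As $s\to0$,*

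$$I(s)=cs^4+o(s^4),\qquad c=\frac{2\pi}{\kappa}\sum_j\frac{\varrho(z_j)}{|a_j|^2}.\tag{5}$$

*If $v$ is the direction of $h_1$, there is at least one degeneracy. If $v$ is generic, there are exactly $\kappa(\kappa-1)$, and all eigenvalues form a single smooth curve of genus $(\kappa-1)(\kappa-2)/2$. For $L_0=0$, the value $g\ne0$ in $\theta$ may be prescribed arbitrarily.*

*(b) Let $L_0=0$ and $M\ge2$, and restrict $\theta$ and $v$ to $g=0$. Let $v$ be generic or the direction of $h_1$. For generic $\theta$ the line contains true crossings, where $\lambda-\lambda'$ has a simple zero, and $I(s)=c's^2+o(s^2)$. Here $c'>0$ if $\varrho$ is positive at a crossing. For generic $v$ there are exactly $\kappa M(2N-M)$ exceptional points and $\frac12\kappa[\kappa-1-M(2N-M)]$ true crossings.*

Degeneracies are counted as pairs $(\lambda,z)$. The count and the genus in (a) are those of a pencil of two independent Ginibre matrices. In the sector of [4], the interaction raises the number of exceptional points from about $7\times10^6$ to about $6\times10^9$.

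A complex field $h_1$ has a physical meaning. Dephasing by noise with covariance matrix $C\ge0$ adds $-\sum_{k,l}C_{kl}[n_k,[n_l,\rho]]$ to (2). Let $\mathbf 1=(1,\dots,1)^T$, fix a real positive definite $C_0$, and take

$$C=C_0+y\,(e_1\mathbf 1^T+\mathbf 1e_1^T)+b\,\mathbf 1\mathbf 1^T.\tag{6}$$

Thus $y$ correlates the noise on the first spin with a collective noise of strength $b$.

**Corollary 3.** *Assume (3) and add the dephasing (6). Let the real pair $(h_1,y)$ have a continuous, compactly supported density. For almost all real values of the other couplings in (2), $I(s)=cs^4+o(s^4)$ as $s\to0$. The $(h_1,y)$ plane contains at least one exceptional point, and $c>0$ if the density is positive at one. For positive rates and sufficiently large $b$, every member of the ensemble is a Lindblad generator.*

## Absence of Conserved Superoperators

A rigorous meaning of non-integrability for these chains was left open in [4]. In the spirit of [10,11], we ask for commuting matrices that depend polynomially on the couplings.

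**Theorem 4.** *Assume (3). Let $Q(\theta)$ be a matrix polynomial in the $2N+4$ couplings that commutes with $L_0+L(\theta)$ for all $\theta$. Then*

$$Q(\theta)=\sum_{j=0}^{\kappa-1}q_j(\theta)\,(L_0+L(\theta))^j$$

*with scalar polynomials $q_j$. The corresponding statement for the family $g=0$, $L_0=0$ is false when $M\ge2$.*

Rational coefficients $q_j$ would exist for any family with generically simple spectrum. The content of the theorem is that they have no poles.

## Conclusions

In the odd sectors of the inhomogeneous boundary driven XXZ chain, the Grobe–Haake assumption holds at every length. With only $2N+4$ local couplings, the Liouville operator has the same generic complex degeneracies as the full matrix space.

This does not prove the GHS conjecture. We do not control the range of $s$ in which (5) is accurate, so we cannot compare it with the mean spacing as $N\to\infty$. Nor do we make a claim about dynamical chaos, cf. [20]. Three further cases remain open: the even sectors, the exactly homogeneous chain, and the spacing law for real random couplings without correlated dephasing.

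---

# Supplementary Material

Write $\Gamma=\gamma^++\gamma^-$ and $\nu=\gamma^+-\gamma^-$ for each bath. We use the shifted operator

$$\mathcal L=iL+\sum_lh_l+i(\Gamma_L+\Gamma_R),\qquad F(\lambda,\theta)=\det(\lambda-\mathcal L(\theta)).$$

The multiple eigenvalues that are not simple exceptional points form the algebraic cone

$$\mathcal Z=\{F=\partial_\lambda F=0,\ \ (\partial_\lambda^2F)\,\nabla_\theta F=0\}\subset\mathbb C^{2N+5}.\tag{S1}$$

The main task is to show that $\dim\mathcal Z\le2N+2$. All dimensions are complex.

## A. Crossings of the Integrable Chain

### 1. Free fermions on a ring

We use a ladder picture, as in [21]. Call a down spin of the ket and an up spin of the bra a particle. Sector $M$ then consists of $M$ hard-core particles on a ladder with $N$ rungs. A particle on rung $l$ has energy $h_l$. The hopping is $J_l$ on the ket leg and $-J_l$ on the bra leg. A bond of the ket leg contributes $+g$ if its two occupations agree and $-g$ otherwise. On the bra leg these signs are reversed.

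The shifted bath terms vanish on empty and on full end rungs. A singly occupied rung has the states $|{\uparrow}\rangle\langle{\uparrow}|$ (bra particle) and $|{\downarrow}\rangle\langle{\downarrow}|$ (ket particle), which we label $\uparrow,\downarrow$. On these the bath acts as $iW$, where

$$W=\begin{pmatrix}\nu&\Gamma+\nu\\ \Gamma-\nu&-\nu\end{pmatrix},\qquad W^2=\Gamma^2 .$$

The two baths thus close the ladder into a ring of $2N$ sites.

Let $\mathcal F=\{g=0\}\cong\mathbb C^{2N+3}$. On $\mathcal F$, a Jordan–Wigner transformation along the ring gives free fermions, and multiplies the hopping across rung $N$ by $(-1)^{M-1}$. The gauge $(-1)^{l-1}$ on the bra leg turns $-J_l$ into $J_l$ and gives a further factor $(-1)^{N-1}$. By (3), the off-diagonal entries of $W_R$ change sign.

Let $T$ be the symmetric tridiagonal matrix with diagonal $h$ and off-diagonal $J$. In the rung basis $(1,\pm1)/\sqrt2$, the one-particle matrix is

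$$K=\begin{pmatrix}K_+&2i\nu_RE_{NN}\\ 2i\nu_LE_{11}&K_-\end{pmatrix},\qquad K_\pm=T\pm i(\Gamma_LE_{11}-\Gamma_RE_{NN}).$$

Set $Q_\pm(x)=\det(x-K_\pm)$. The corner entry of $(x-K_\pm)^{-1}$ is $\prod_lJ_l/Q_\pm$, so

$$\chi(x):=\det(x-K)=Q_+Q_-+4\nu_L\nu_R\prod_lJ_l^2.\tag{S2}$$

If $x_1,\dots,x_{2N}$ are the roots of $\chi$, the eigenvalues of $\mathcal L$ are $x_A=\sum_{k\in A}x_k$ with $|A|=M$.

### 2. The inverse spectral problem

Let $p=\det(x-T)$. Let $p_1,p_N,p_{1N}$ be the same determinant with the indicated sites removed. Then

$$Q_\pm=p+\Gamma_L\Gamma_Rp_{1N}\mp i(\Gamma_Lp_1-\Gamma_Rp_N).$$

Define $P_\pm$ by replacing $\Gamma_R$ with $-\Gamma_R$. The Desnanot–Jacobi identity $p_1p_N-pp_{1N}=\prod J_l^2$ gives

$$P_+P_--Q_+Q_-=w,\qquad w:=4\Gamma_L\Gamma_R\prod_lJ_l^2.\tag{S3}$$

Linear combinations of $P_\pm,Q_\pm$ give $p$, $\Gamma_Lp_1$ and $\Gamma_Rp_N$. Their leading coefficients give $\Gamma_L,\Gamma_R$, and the classical continued fraction of $p/p_1$ gives all $h_l$ and $J_l^2$. These operations are regular where $w\neq0$. Hence:

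**(R)** Where $w\ne0$, the map $(h,J,\Gamma_L,\Gamma_R)\mapsto(P_\pm,Q_\pm)$ is an immersion, and it is injective up to the signs of the $J_l$.

The same continued fraction shows that for $\Gamma_R=0$ the map $(h,J,\Gamma_L)\mapsto(Q_+,Q_-)$ is a local isomorphism where $\Gamma_L\prod J_l\ne0$. Thus in a chain with one bath, all roots of $Q_+$ and $Q_-$ vary independently. On $J_l=0$ we have two such chains. By (S2), the map

$$\Phi:\mathcal F\to\{\text{monic polynomials of degree }2N\},\qquad\theta\mapsto\chi,$$

therefore has dense image even when restricted to any one of the hyperplanes

$$J_l=0,\qquad\Gamma_L=0,\qquad\Gamma_R=0,\qquad\nu_L=0.\tag{S4}$$

**Lemma 1.** *$\Phi$ is a submersion outside a subset of $\mathcal F$ of codimension at least two.*

*Proof.* By the above, $\Phi$ is a submersion at generic points of $J_l=0$. We may therefore assume $\prod J_l\ne0$.

We first show that $\Psi:(h,J,\Gamma_L,\Gamma_R)\mapsto(Q_+,Q_-)$, a map $\mathbb C^{2N+1}\to\mathbb C^{2N}$, is a submersion outside codimension two. This holds at generic points of $\Gamma_L=0$ and $\Gamma_R=0$, so let $w\ne0$. By (S3), a vector in the kernel of $d\Psi$ satisfies

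$$P_-\,\delta P_++P_+\,\delta P_-=\delta w,\qquad\deg\delta P_\pm<N.$$

If $P_\pm$ are coprime, there is one solution for each constant $\delta w$. If their greatest common divisor $f$ is linear, then $\delta w=0$ and $(\delta P_+,\delta P_-)$ is a multiple of $(P_+/f,-P_-/f)$. In both cases (R) shows that the kernel has dimension at most one, as required.

The triple $(P_+,P_-,w)$ determines the couplings $(h,J,\Gamma_L,\Gamma_R)$ up to finitely many choices, by (S3) and (R). So the remaining locus $\deg f\ge2$ has dimension at most $2N-1$.

It follows that outside codimension two, $\Psi$ is a submersion, $\deg\gcd(Q_+,Q_-)\le1$, and $(\nu_L,\nu_R)\ne0$. Varying $\nu_L,\nu_R$ in (S2) produces all constants. Modulo constants, varying the other couplings produces all multiples of $\gcd(Q_+,Q_-)$ of degree below $2N$. Together these span all polynomials of degree below $2N$. ∎

### 3. Irreducibility of the resonances

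Take $M$-subsets $A,B$ with $|A\setminus B|=m\ge1$, and put

$$Y_m=\Big\{(\theta,x_1,\dots,x_{2N}):\ \theta\in\mathcal F,\ \ \chi=\prod_k(x-x_k),\ \ x_A=x_B\Big\}.$$

Let $X_m$ be the image of $Y_m$ under the finite map to $(x_A,\theta)$. By relabelling the roots, it depends only on $m$. The sets $X_1,\dots,X_M$ contain all multiple eigenvalues over $\mathcal F$.

**Lemma 2.** *Every component of $X_m$ has dimension $2N+2$. At its generic point $\Phi$ is a submersion, the roots are generic subject to $x_A=x_B$, and the eigenvalue has multiplicity two. For $m\ge2$, the sign changes $J_l\to-J_l$ permute the components transitively.*

*Proof.* Counting equations, each component of $Y_m$ has dimension at least $2N+2$. It is finite over $\mathcal F$, so by Lemma 1 it meets the locus where $\Phi$ is a submersion. There the projection from $Y_m$ to the hyperplane $\{x_A=x_B\}$ is a submersion with three-dimensional fibres. So each component has dimension $2N+2$ and has dense image in this hyperplane. No third subset sum agrees with $x_A$ on the whole hyperplane, because no three vertices of a cube are collinear.

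Now let $m\ge2$. Call a polynomial *Morse* if its critical points are simple and its critical values are distinct. We claim that $\chi$ is Morse at a generic point of the hyperplane.

Since $m\le N-1$, two roots are unconstrained. Write $\chi=\chi_0(x)(x^2+u_1x+u_0)$ with $\chi_0$ square-free and $u_0,u_1$ free. For each $\xi$, the function $(u_1,u_0)\mapsto\chi'(\xi)$ has non-zero gradient, since $\chi_0$ and $\chi_0'$ have no common root. By Sard's theorem the critical points are generically simple. The critical value at $\xi$ has gradient $\chi_0(\xi)(\xi,1)$, and $\chi_0(\xi)\ne0$ because $\chi$ is square-free. Different critical points give different gradients, which proves the claim.

By a theorem of Hilbert [22, Sec. 4.4], the monodromy group of the roots of $\chi(x)=\text{const}$ is the full symmetric group when $\chi$ is Morse. Consequently

$$C_\chi=\{(R_+,R_-)\text{ monic of degree }N:\ R_+R_--\chi\text{ is constant}\}$$

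is an irreducible curve. By (S2) and (S3), both $(P_+,P_-)$ and $(Q_+,Q_-)$ lie on it.

Consider the variety over the Morse part of the hyperplane whose fibres are $C_\chi\times C_\chi\times\mathbb C$. Its base is irreducible and its fibres are irreducible of dimension three. It therefore has exactly one component $Y^*$ of dimension $2N+2$. We map $Y_m$ to this variety by recording the roots, $P_\pm$, $Q_\pm$ and $\nu_L$.

No component of $Y_m$ lies over one of the hyperplanes (S4). Otherwise it would cover that hyperplane, on which $\Phi$ has dense image. Away from (S4), the recorded data determine $\theta$ up to the signs of the $J_l$, by (R) and (S2). Thus the image of every component of $Y_m$ contains a dense open subset of $Y^*$, and any two components are related by a sign change. ∎

## B. Opening One Crossing of Each Order

**Lemma 3.** *For each $2\le m\le M$, there is a point of $X_m$ near which $\mathcal Z$ has dimension at most $2N+2$.*

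The proof occupies this section.

### 1. Choice of the crossing

Set $J=0$ and $g=0$. The eigenstates are labelled by the rung occupations $k_l$ and by the states of the singly occupied rungs. Their eigenvalues are

$$\sum_lk_lh_l+i\varsigma_L\Gamma_L+i\varsigma_R\Gamma_R,$$

where $\varsigma=\pm1$ on a singly occupied end rung and $\varsigma=0$ otherwise. Put $n=\lfloor m/2\rfloor$. On rungs $1,\dots,2n+1$ choose the following occupations.

| | state $A$ | state $B$ |
|---|---|---|
| $m$ odd | $(1\mid2,0\mid2,0\mid\cdots\mid2,0)$, $\varsigma_L=1$ | $(1\mid0,2\mid0,2\mid\cdots\mid0,2)$, $\varsigma_L=-1$ |
| $m$ even | $(2\mid0,0\mid2,0\mid\cdots\mid2,0)$ | $(0\mid0,2\mid0,2\mid\cdots\mid0,2)$ |

In both cases $m$ modes are replaced by $m$ others.

There remain $r=N-2n-1\ge M-m$ rungs. Pack the other $M-m$ particles against the right end, identically in $A$ and $B$:

- If $M-m$ is even, use only full rungs and set $\gamma_R^\pm=0$.
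- If $M-m$ is odd, put one particle on rung $N$ with $\varsigma_R=1$, use full rungs otherwise, and set $\nu_R=0$.

If rung $2n+2$ exists, it is empty unless $r=M-m=1$. This last case can occur only for even $m$ and is treated in B.5.

Choose $h,\Gamma_L,\nu_L$, and also $\Gamma_R$ if $M-m$ is odd, generically subject to $\lambda_A=\lambda_B$. This defines a *reference point* of $X_m$.

Its eigenvalue has multiplicity exactly two. Indeed, any resonant state has its vector $(k,\varsigma)$ on the line through the vectors of $A$ and $B$, where $\varsigma_R$ is omitted if $\Gamma_R=0$. Since $k_3$ runs from $0$ to $2$ along this line, the only candidates are the endpoints and the midpoint. The midpoint has $k_1=1$ and $\varsigma_L=0$, which is impossible. Each endpoint determines a single state.

### 2. Reduction to a tunnelling amplitude

Near the reference point, $F$ is a unit times $(\lambda-a)^2-d$, and $\mathcal Z=\{\lambda=a,\ d=0,\ \nabla d=0\}$. Suppose Lemma 3 fails there. Then $d$ has a repeated factor. In the direction of $h_3$, the function $d=(\lambda_A-\lambda_B)^2/4$ vanishes to order exactly two. So $d$ is a square, and

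$$\text{both eigenvalues are holomorphic in }\theta\text{ near the reference point.}\tag{S5}$$

We will contradict (S5). Set $J_l=\varepsilon$ for $l=2,4,\dots,2n$, and also for $l=1$ if $m$ is even. Keep all other $J_l$ zero, and let $g$ be small.

From now on write $\Gamma,\nu$ for the left bath, and let $\beta^2=\Gamma^2-\nu^2$. All three are non-zero. Conjugate by a suitable constant raised to the number of ket particles on rungs $1,\dots,2n+1$. This changes only the left bath matrix, which becomes

$$W=\begin{pmatrix}\nu&\beta\\ \beta&-\nu\end{pmatrix}.$$

Then $\mathcal L=\mathcal L^{(0)}+\varepsilon V$ is complex symmetric.

The operator $\mathcal L^{(0)}$ preserves all $k_l$. The states $A$ and $B$ are simple eigenvectors in different blocks, so they continue holomorphically in $g$. We normalise them with the symmetric bilinear form. The Schur complement of $\mathcal L-\lambda$ onto their span gives

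$$F=\text{unit}\times(\alpha_A\alpha_B-t^2),\qquad\alpha_{A,B}=\lambda_{A,B}-\lambda+O(\varepsilon).$$

Let $k$ be the least number of hops from $A$ to $B$. The Neumann series shows that $t$ is divisible by $\varepsilon^k$. At $\lambda=\lambda_A=\lambda_B$, its coefficient is, up to sign,

$$\mathcal A=\langle B|V(RV)^{k-1}|A\rangle,\qquad R=(\mathcal L^{(0)}-\lambda_A)^{-1}.\tag{S6}$$

Only intermediate blocks occur here, and $R$ is regular on them by B.1.

We show below that $\mathcal A\ne0$ for small $g\ne0$, with $h_3$ adjusted so that $\lambda_A=\lambda_B$. To see that this contradicts (S5), fix such a point and vary $(\lambda,h_3,\varepsilon)$. We may use $(\alpha_A,\alpha_B,\varepsilon)$ as local coordinates. Under (S5), the implicit function theorem gives a curve, parametrised by $\varepsilon$, on which the two eigenvalues coincide. Both $F$ and its gradient vanish on it. Hence

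$$\alpha_B=\partial_{\alpha_A}t^2=O(\varepsilon^{2k}),\qquad\alpha_A=\partial_{\alpha_B}t^2=O(\varepsilon^{2k}).$$

It follows that $t^2=\alpha_A\alpha_B=O(\varepsilon^{4k})$ on this curve, and so $\mathcal A=0$.

### 3. Summation over the tail

In (S6) each active bond is crossed exactly once on each leg, from left to right. The product of the hopping signs is the same for every ordering, and we drop it. Let $\eta=1$ if rung $2n+2$ is empty, and $\eta=0$ if it does not exist. The rungs beyond it contribute the same eigenvector to $A$ and $B$ and can be omitted.

On either leg, let hop $j$ be the hop from rung $2j$ to rung $2j+1$. Use upper signs for the ket leg and lower signs for the bra leg. The energy rules of A.1 give:

- Hop $j$ changes the field energy by $h_{2j+1}-h_{2j}$.
- For $j<n$, bond $(2j+1,2j+2)$ adds $\pm2g$ while exactly one of the hops $j$ and $j+1$ has occurred.
- Hop $n$ changes the energy by a further $\mp2g\eta$.

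We now remove the hops one at a time. Suppose that a hop $y$ can occur at any time and does not act on rung 1. Suppose also that it contributes the energy $\delta$ once it has occurred, and a further energy $c$ while exactly one of $y$ and another hop $y'$ has occurred. Then summing over the position of $y$ gives the factor

$$\frac1{c+\delta}+\frac1{c-\delta}=\frac{2c}{c^2-\delta^2}\tag{S7}$$

times the amplitude without $y$ in which $y'$ carries the additional energy $\delta$.

To prove this, fix the order of the other hops. Let $E_i$ be the energy, relative to $\lambda_A$, after the $i$-th hop of the reduced problem. It may be a matrix on rung 1. If $y$ precedes $y'$, the energies between them are raised by $u=c+\delta$. Let $U_i$ be the reduced amplitude in which the energies after $E_i$ and before the hop $y'$ are raised by $u$. Inserting $y$ first gives $U_0/u$. Inserting it after the $i$-th hop gives $(U_i-U_{i-1})/u$, because

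$$E_i^{-1}(E_i+u)^{-1}=\big[E_i^{-1}-(E_i+u)^{-1}\big]/u.$$

The sum telescopes to $1/u$ times the unshifted amplitude. Since $\lambda_B=\lambda_A$, the same argument read from the final state treats the positions after $y'$, with $u=c-\delta$. This proves (S7).

Apply (S7) to the hops $j=n,n-1,\dots,2$ on both legs. Each time

$$c=\pm2g,\qquad\delta=\sum_{i=j}^n(h_{2i+1}-h_{2i})\mp2g\eta.$$

All these factors are finite and non-zero for small $g\ne0$. We are left with an amplitude $\mathcal A_0$ on rungs $1,2,3$, in which hop 1 on each leg carries the energy of the removed hops.

### 4. The amplitude at the bath

Let $\pi_\uparrow,\pi_\downarrow$ be the projectors onto the two states of a singly occupied rung 1, and let $Z=\pi_\uparrow-\pi_\downarrow$.

**Odd $m$.** The matrix on rung 1 is $iW-2gZ$, $iW$ or $iW+2gZ$ when rung 2 holds two, one or no particles. The initial state $|a\rangle$ and the final state $|b\rangle$ have eigenvalues $a=i\Gamma+O(g)$ and $b=-i\Gamma+O(g)$, with

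$$a^2=(i\nu-2g)^2-\beta^2,\qquad b^2=(i\nu+2g)^2-\beta^2.$$

Thus $\mu:=(a+b)/2=-2g\nu/\Gamma+O(g^2)$. Adding and subtracting the two eigenvalue equations gives

$$\langle b|iW|a\rangle=\mu\langle b|a\rangle,\qquad\langle b|a\rangle=\frac{4g\langle b|Z|a\rangle}{b-a}=\pm\frac{2i\beta g}{\Gamma^2}+O(g^2).$$

Let $\omega,\omega'$ be the energies carried by the remaining ket and bra hops. Then $\omega'-\omega=4g\eta$, and resonance means $\omega+\omega'=a-b$. So $\xi=\omega-a$ and $\xi'=\omega'-a$ are $O(g)$, with $\xi+\xi'=-2\mu$. Using $(\xi+iW)^{-1}=(\xi-iW)/(\xi^2+\Gamma^2)$, the two orderings give

$$\mathcal A_0=\langle b|a\rangle\left[\frac{\xi-\mu}{\xi^2+\Gamma^2}+\frac{\xi'-\mu}{\xi'^2+\Gamma^2}\right]=\pm\frac{16i\nu\beta}{\Gamma^5}\,g^2+O(g^3).\tag{S8}$$

**Even $m$.** Two particles move from rung 1 to rung 3. Put $e=h_2-h_1\ne0$ and $e_\pm=e\pm2g$. At resonance, a ket particle on rung 3 has energy $\omega=-2g\eta$ and a bra particle there has energy $-\omega$, including the tail. The intermediate energies are:

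| configuration | energy |
|---|---|
| ket particle on rung 2, one particle on rung 1 | $e_-+iW$ |
| bra particle on rung 2, one particle on rung 1 | $e_++iW$ |
| ket particle on rung 3, one particle on rung 1 | $G^{-1}:=\omega+iW-4g\pi_\downarrow$ |
| bra particle on rung 3, one particle on rung 1 | $G'^{-1}:=-\omega+iW+4g\pi_\uparrow$ |
| (ket, bra) on rungs $(2,2)$ | $e_++e_-$ |
| (ket, bra) on rungs $(3,2)$ | $e_++\omega$ |
| (ket, bra) on rungs $(2,3)$ | $e_--\omega$ |

Let $D=(e_++\omega)(e_--\omega)$. The three orderings that start on the ket leg sum to

$$\left[\left(\frac{G}{e_++\omega}+\frac1D\right)(e_-+iW)^{-1}\right]_{\uparrow\uparrow}=\frac1D\Big[G_{\uparrow\uparrow}-4g\,G_{\uparrow\downarrow}\,(e_-+iW)^{-1}_{\downarrow\uparrow}\Big].$$

Here we used $(e_--\omega)G+1=G(e_-+iW-4g\pi_\downarrow)$. In the same way, the other three sum to

$$\frac1D\Big[G'_{\downarrow\downarrow}+4g\,G'_{\downarrow\uparrow}\,(e_++iW)^{-1}_{\uparrow\downarrow}\Big].$$

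Both $G^{-1}$ and $G'^{-1}$ have determinant $\Lambda=(\omega+i\nu)(\omega-i\nu-4g)+\beta^2=\Gamma^2+O(g)$. Inverting them gives $G_{\uparrow\uparrow}+G'_{\downarrow\downarrow}=0$ and $G_{\uparrow\downarrow}=G'_{\downarrow\uparrow}=-i\beta/\Lambda$. Therefore

$$\mathcal A_0=\frac{4g\beta^2}{D\Lambda}\left[\frac1{e_-^2+\Gamma^2}-\frac1{e_+^2+\Gamma^2}\right]=\frac{32\beta^2}{e\,\Gamma^2(e^2+\Gamma^2)^2}\,g^2+O(g^3).\tag{S9}$$

Both (S8) and (S9) are non-zero for small $g\ne0$.

### 5. The case $r=M-m=1$

Here the singly occupied rung $N$ is adjacent to the moving particles. Its matrix is $h_N+i\Gamma_R\sigma^x+2g(1-k_{N-1})\sigma^z$. It has the same eigenvalues in $A$ and $B$, so the resonance condition is unchanged.

There is a $g_0>0$ such that the resolvents in (S6) are uniformly bounded and holomorphic for $|g|<g_0$ and all large $\Gamma_R$. As $\Gamma_R\to\infty$, they project rung $N$ onto the state $\sigma^x=1$, in which $\sigma^z$ has zero expectation. Hence $\mathcal A$ converges to the amplitude computed above with $\eta=0$.

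We may therefore choose the reference point with a large generic $\Gamma_R$ for which $g\mapsto\mathcal A$ is not identically zero. By holomorphy, $\mathcal A\ne0$ for all sufficiently small $g\ne0$. This completes the proof of Lemma 3. ∎

## C. Proof of the Non-Crossing Rule

Suppose that the cone (S1) has an irreducible component $\mathcal Z'$ of dimension at least $2N+3$. Being a cone, $\mathcal Z'$ meets $g=0$. By the principal ideal theorem, the intersection has a component of dimension at least $2N+2$. This component lies in $\bigcup_mX_m$, so by Lemma 2 it is a component $X$ of some $X_m$.

**Case $m=1$.** At a generic point of $X$ the eigenvalue is double, and it comes from a double root $x_k=x_l$ of $\chi$. On $\mathcal F$ we have $d=(x_k-x_l)^2/4$. This function has non-zero differential on the space of monic polynomials, and $\Phi$ is a submersion. So $\nabla d\ne0$ and the point is not in $\mathcal Z$, a contradiction.

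**Case $m\ge2$.** The change $J_l\to-J_l$ is implemented by conjugation with $\sigma_1^z\cdots\sigma_l^z$. It preserves $F$ for all $g$, and hence preserves $\mathcal Z$. By Lemma 2, after such changes $X$ contains the point of Lemma 3. Then $\mathcal Z'$ passes through that point and has dimension at least $2N+3$ there. This is again a contradiction.

Thus $\dim\mathcal Z\le2N+2$.

To include $L_0$, replace $F$ in (S1) by the homogeneous polynomial $\det(\lambda-\mathcal L(\theta)-i\tau L_0)$. The slice $\tau=0$ of the resulting cone is $\mathcal Z$, so the cone has dimension at most $2N+3$. Its slice $\tau=1$ then has dimension at most $2N+2$. The projection of this slice to $\theta$ is a finite map, and its image is the required set $\Sigma$. This proves Theorem 1. ∎

## D. Spacings and Conserved Superoperators

### 1. Proof of Theorem 2

(a) By Theorem 1 the discriminant of $L_0+L(\theta)$ is not identically zero. A generic line in the direction $v$ misses any given set of codimension two, in particular $\Sigma$. By Sard's theorem it meets the zero set of the discriminant only at smooth points, and transversally. So at each degeneracy the function $d$ in (4) has a simple zero on the line. Since $(\lambda-\lambda')^2=4d$, this is the stated local form.

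For small $s$, the region near $z_j$ in which $|\lambda-\lambda'|<s$ has area $\pi s^4/|a_j|^2+o(s^4)$. It contributes two of the $\kappa$ eigenvalues. All other spacings are bounded below on the support of $\varrho$. This gives (5).

For generic $v$ the matrix $L(v)$ has simple spectrum. The discriminant then has degree $\kappa(\kappa-1)$ in $z$, and each degeneracy contributes one to this degree. The projective spectral curve is smooth, including at infinity. A smooth plane curve of degree $\kappa$ is irreducible and has genus $(\kappa-1)(\kappa-2)/2$.

For the direction of $h_1$, take a generic point with $g=J_1=0$, where the spectrum of $L$ is simple. Changing $h_1$ moves only the two roots $h_1\pm i\Gamma_L$, and can produce a degeneracy. So the discriminant of $L(\theta)$ depends on $h_1$. It is the top homogeneous part of the discriminant of $L_0+L(\theta)$, which therefore also depends on $h_1$ and has a zero on a generic line.

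For $L_0=0$, the exceptional couplings $\theta$ lie in a proper algebraic cone. Such a cone cannot contain an affine hyperplane $g=\text{const}\ne0$, which proves the last assertion.

(b) A generic line in $\mathcal F$ with direction $v$ meets only generic resonances, and meets them transversally. Those with $m=1$ are square-root branch points, as in Section C. For $m\ge2$ the roots are simple, and $x_A-x_B$ has non-zero differential by Lemma 2. These are true crossings, and each contributes a region with area proportional to $s^2$.

For generic $v$, the discriminant of $\chi$ has $2N(2N-1)$ simple zeros on the line. Each gives $\binom{2N-2}{M-1}$ exceptional points, making $\kappa M(2N-M)$ in total. Each true crossing contributes two to the degree $\kappa(\kappa-1)$. This gives their stated number, which is positive for $M\ge2$.

For the direction of $h_1$, start again from $J_1=0$. Choose a resonance with $m=2$ that involves exactly one of the roots $h_1\pm i\Gamma_L$. Then $\partial_{h_1}(x_A-x_B)=\pm1$. The resonance persists on all nearby parallel lines, and hence on a generic one. ∎

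### 2. Proof of Corollary 3

In sector $M$ we have $[\sum_ln_l,\rho]=(M-N)\rho$. Thus the term with $b$ in (6) only shifts the spectrum, and the term with $y$ replaces $h_1$ by

$$z=h_1+2i(N-M)y.$$

Apply Theorem 2(a) in the direction of $h_1$, with $L_0$ the dephasing given by $C_0$. Finally,

$$C=C_0-\frac{y^2}{b}e_1e_1^T+b\Big(\mathbf 1+\frac ybe_1\Big)\Big(\mathbf 1+\frac ybe_1\Big)^T$$

is positive definite for bounded $y$ and large $b$. ∎

### 3. Proof of Theorem 4

For $\theta\notin\Sigma$, every eigenvalue of $L_0+L(\theta)$ has a single Jordan block. Its powers of order $0,\dots,\kappa-1$ are therefore a basis of its commutant. By Cramer's rule, the coefficients $q_j$ are rational functions that are regular outside $\Sigma$. A rational function that is not a polynomial has poles on a hypersurface. Since $\Sigma$ has codimension at least two, the $q_j$ are polynomials.

At $g=0$, the fermionic one-body operator with one-particle matrix $K^2$ is polynomial in the couplings and commutes with $L$. Its eigenvalues are $\sum_{k\in A}x_k^2$. By Lemma 2 these differ for $A$ and $B$ at a generic point of $X_2$, so there it is not a function of $L$. ∎
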